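\documentclass{article}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,{\rm d}}

\title{A short proof of the rate comparison between two kernel density estimators of sample maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density $f_{(m)}=mfF^{m-1}$ of a sample maximum can be estimated by plugging in kernel estimators of $f$ and $F$, or by smoothing block maxima. Moriyama (2022) deduced from two limit theorems that, with optimal bandwidths, the plug-in estimator converges faster when the extreme value index satisfies $\gamma>-1$. We derive this comparison, with the same rates and for all $\gamma>-1$, from a Lipschitz inequality for the first estimator and the variance of the second. Two regularity conditions have to be added to the printed hypotheses, one on the derivatives of $f$ and one on the tail of the kernel. The original bias formulas presuppose conditions of this kind, and examples show that the theorem is false if either is omitted. Corrected forms of the two limit theorems are also proved. They show that the original block-maxima bandwidth undersmooths, but that for $\gamma>-1/2$ the comparison survives when both estimators receive their best bandwidths.
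\end{abstract}

\section{Kernel density estimation of sample maximum}
Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function $F$ with density $f$ and right endpoint $x^*$, and put $S:=1-F$. The maximum of $m$ further observations has the density $f_{(m)}:=mfF^{m-1}$, called the sample maximum density ({\it smd}). It is to be estimated at a point $x=x_n<x^*$, where $x_n\to x^*$ and $m=m_n\to\infty$. The following tail types contain the Hall, Weibull and bounded classes of Moriyama [1].

\begin{assumption}
$S(y)\sim S_0(y)$ as $y\uparrow x^*$, where $S_0$ and the extreme value index $\gamma$ are one of
$$\begin{array}{llll}
{\rm (i)} & S_0(y)=Ay^{-\alpha}, & \gamma=1/\alpha & (A,\alpha>0,\ x^*=\infty),\\
{\rm (ii)} & S_0(y)=\exp(-Cy^{\kappa}), & \gamma=0 & (C,\kappa>0,\ x^*=\infty),\\
{\rm (iii)} & S_0(y)=D(x^*-y)^{-\mu}, & \gamma=1/\mu & (D>0,\ \mu<-1,\ x^*<\infty).
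\end{array}$$
\end{assumption}
Thus $\gamma$ ranges over $(-1,\infty)$. The second-order tail terms and the restriction $\mu<-2$ of [1] are not needed. The length scale of the tail is $L:=-S_0/S_0'$, which equals $y/\alpha$, $y^{1-\kappa}/(\kappa C)$ and $(x^*-y)/|\mu|$ in the three cases. We write
$$\ell:=L(x_n),\quad p:=S_0(x_n),\quad M_n:=mp,\quad N:=n/m,\quad c_1:=1+\gamma,\quad c_2:=(1+\gamma)(1+2\gamma).$$
Densities, distribution functions and their estimators are evaluated at $x=x_n$ when no argument is shown. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$, and $c$ is a generic positive constant.

\begin{assumption}
$f$ is twice continuously differentiable on some interval $(x_0,x^*)$, and as $y\uparrow x^*$
$$\frac{L(y)f(y)}{S_0(y)}\to1,\qquad \frac{L^2(y)f'(y)}{S_0(y)}\to-c_1,\qquad \frac{L^3(y)f''(y)}{S_0(y)}\to c_2.$$
\end{assumption}
This says that the relation $S\sim S_0$ may be differentiated three times. It is implicit in [1], whose coefficients $\omega_n$, $\xi_n$ and $\psi_n$ come from the first three derivatives of $S_0$. It holds for the Pareto, $t$, Burr, Fr\'echet, Weibull and reversed Burr families. Conditions of this von Mises type are standard for densities of maxima (see de Haan and Resnick [2]).

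Let the kernel $k$ be a bounded symmetric density with distribution function $K$. Set $\nu:=\int z^2k(z)\dd z$ and $R:=\int k^2(z)\dd z$. We call a bandwidth $h=h_n$ {\it admissible} if it satisfies the next assumption.

\begin{assumption}
$t:=h/\ell\to0$, and one of the following holds:

{\rm (a)} $k$ has bounded support;

{\rm (b)} $k(z)=O(|z|^{-3-s})$ and $t^s=o(p)$ for some $s>0$;

{\rm (c)} the tail is of type {\rm (ii)} and $k(z)=O(e^{-\eta|z|})$ for some $\eta>0$.
\end{assumption}
In each case $\nu<\infty$. For (iii), condition (a) is already imposed in [1]. For the Gaussian kernel, which [1] uses otherwise, every $h\to0$ is admissible in (i) (take $s=\alpha$) and every $h=o(\ell)$ is admissible in (ii). An admissible bandwidth remains so if it is decreased, or multiplied by a factor that grows slowly enough.

The tail type enters the moment calculations only through the following proposition. It is the classical expansion of Rosenblatt [3] and Parzen [4], written in the unit $\ell$.

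\begin{proposition}
Let Assumptions 1--3 hold. Let $(g,d)$ be $(S,c_1)$ or $(f,c_2)$, or, if $M_n\to\delta\in(0,\infty)$, the pair $(f_{(m)},\,c_2-3c_1\delta+\delta^2)$. Then, for any fixed function $w$ with $0\le w\le ck$,
\begin{align*}
\int k(z)g(x+hz)\dd z&=g(x)\Big\{1+\frac{\nu d}{2}t^2+o(t^2)\Big\},\tag{1}\\
\int w(z)g(x+hz)\dd z&=g(x)\Big\{\int w(z)\dd z+o(1)\Big\}.\tag{2}
\end{align*}
\end{proposition}

Moriyama [5] studied the plug-in kernel estimator of $F^m$, and Sandbichler and Hell [6] expanded the integrated error of a blockwise version. Moriyama [1] proposed the two {\it smd} estimators considered here, and returned to them in [7] together with a data transformation. All our comments refer to the preprint [1]; we have not checked them against [7]. Theorems 2--4 below correspond to Theorems 2--4 of [1], which its running text calls Theorems 10, 13 and 16. The parametric estimator of [1] is not treated.

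Our subject is the rate comparison, Theorem 4. In [1] it is read off from two asymptotic normality theorems, with coefficients given class by class. However, the comparison needs only an upper bound for one error and a lower bound for the other. The inequality
$$|a^{m-1}-b^{m-1}|\le m|a-b|\qquad(0\le a,b\le1)$$
gives the upper bound, and a variance gives the lower bound. This removes the central limit theorems, the stochastic expansion of the $(m-1)$th power, the joint behavior of the two plugged-in estimators, and the bias of the block-maxima estimator.

Sections 2 and 3 state the two bounds. Section 4 states the comparison and shows that Assumptions 2 and 3 cannot be dropped. Appendix A contains the complete proof of Theorem 4. Appendix B proves the supplementary statements, none of which is used in Appendix A.

\section{Plug-in type of estimation of {\it smd}}
The plug-in estimator (NE1) is $\widehat f_{(m)}:=m\widehat f\widehat F^{m-1}$, where
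$$\widehat f:=\frac1{nh_1}\sum_{i=1}^nk\Big(\frac{x-X_i}{h_1}\Big),\qquad \widehat F:=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_2}\Big).$$
Put $t_j:=h_j/\ell$, $\bar f:=\E\widehat f$, $\bar F:=\E\widehat F$ and $\bar f_{(m)}:=m\bar f\bar F^{m-1}$. The relative mean squared error is denoted by $r_1:=\E(\widehat f_{(m)}/f_{(m)}-1)^2$.

\begin{theorem}
Let Assumptions 1 and 2 hold, and let $h_1,h_2$ be admissible. Then
\begin{equation*}
\ln(\bar f_{(m)}/f_{(m)})=b_n+o(t_1^2+M_nt_2^2),\qquad b_n:=\frac\nu2(c_2t_1^2-c_1M_nt_2^2).\tag{3}
\end{equation*}
If $M_n\to\delta\in(0,\infty)$, then
\begin{equation*}
\E(\widehat f_{(m)}-\bar f_{(m)})^2/f_{(m)}^2=O\big((Nt_1)^{-1}\big),\tag{4}
\end{equation*}
and consequently $r_1=O\big(t_1^4+t_2^4+(Nt_1)^{-1}\big)$.
\end{theorem}

The same moments yield the limit law, in which $M_n$ may also tend to zero or infinity.

\begin{theorem}
Let Assumptions 1 and 2 hold, and let $h_1,h_2$ be admissible. If
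$$\sigma_n^2:=\frac{R}{npt_1}+\frac{m^2p}{n}\to0,$$
then $\sigma_n^{-1}(\widehat f_{(m)}/\bar f_{(m)}-1)$ is asymptotically standard normal. If also $t_1^2+M_nt_2^2=O(\sigma_n)$, then so is $\sigma_n^{-1}(\widehat f_{(m)}/f_{(m)}-1-b_n)$.
\end{theorem}
This differs from Theorem 2 of [1] in three respects. The smallness conditions concern relative errors. The $h_1^2$ term of the bias has the opposite sign. Finally, after multiplication by $f_{(m)}$, the bias and standard deviation due to $\widehat F$ carry the factor $F^{m-1}$, which is absent there.

\section{Block-maxima-based estimation of {\it smd}}
Let $N$ be an integer, and let $Y_1,\dots,Y_N$ be the maxima of consecutive blocks of length $m$. They are independent with density $f_{(m)}$. The block-maxima-based estimator (NE2) and its relative mean squared error are
$$\check f_{(m)}:=\frac1{Nh}\sum_{j=1}^Nk\Big(\frac{x-Y_j}{h}\Big),\qquad r_2:=\E(\check f_{(m)}/f_{(m)}-1)^2.$$

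\begin{theorem}
Let Assumptions 1--3 hold and $M_n\to\delta\in(0,\infty)$. Then
\begin{equation*}
\frac{\Var\check f_{(m)}}{f_{(m)}^2}\sim\frac{Re^{\delta}}{\delta Nt},\qquad
\frac{\E\check f_{(m)}}{f_{(m)}}-1=\frac\nu2(c_2-3c_1\delta+\delta^2)t^2+o(t^2).\tag{5}
\end{equation*}
If $Nt\to\infty$, then $(\check f_{(m)}-\E\check f_{(m)})/(\Var\check f_{(m)})^{1/2}$ is asymptotically standard normal.
\end{theorem}
The variance agrees with Theorem 3 of [1]. The relative bias is $O(h^2/\ell^2)$, whereas [1] gives the larger order $h^2m^2$.

\section{Comparative study}
In this section $M_n\to\delta\in(0,\infty)$ and $N\to\infty$, which covers the setting $M_n\equiv\delta$ of [1]. Then $f\asymp(m\ell)^{-1}$ and $f_{(m)}\asymp\ell^{-1}$, where $\ell\asymp m^\gamma$ for (i) and (iii) and $\ell\asymp(\ln m)^{1/\kappa-1}$ for (ii). The bandwidths called optimal in Corollaries 2--4 of [1] have the orders
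\begin{equation*}
h_1\asymp\ell N^{-1/5},\qquad h_2\asymp\ell N^{-1/3},\qquad h\asymp(nm^4f)^{-1/5}\asymp\ell N^{-1/5}(m\ell)^{-4/5}.\tag{6}
\end{equation*}

\begin{theorem}
Let Assumptions 1 and 2 hold with any $\gamma>-1$. Let the bandwidths satisfy {\rm (6)}, with $h_1$ admissible. Then $r_1=O(N^{-4/5})$ and $r_2\asymp N^{-4/5}(m\ell)^{4/5}$. In particular,
$$\frac{\E(\widehat f_{(m)}-f_{(m)})^2}{\E(\check f_{(m)}-f_{(m)})^2}=O\big((m\ell)^{-4/5}\big)\to0.$$
\end{theorem}
Multiplying by $f_{(m)}^2$ gives the mean squared error rates $\ell^{-2}(m/n)^{4/5}$ and $\ell^{-6/5}(m^2/n)^{4/5}$. These are the rates $m^{-2\gamma}(m/n)^{4/5}$ and $m^{-6\gamma/5}(m^2/n)^{4/5}$ of [1], with the logarithmic factors of (ii) included.

By (5), the bandwidth $h$ in (6) undersmooths. One may therefore ask whether the comparison still holds when ``optimal'' means best among all admissible bandwidths. Part (c) below shows that it does for $\gamma>-1/2$, which is the whole range permitted by Assumption 1 of [1].

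\begin{cor}
Let Assumptions 1 and 2 hold.

{\rm (a)} In Theorem 4, $r_1\asymp N^{-4/5}$.

{\rm (b)} If $h\asymp\ell N^{-1/5}$ is admissible, then $r_2\asymp N^{-4/5}$.

{\rm (c)} If $\gamma>-1/2$, then for every admissible $h$ there are admissible $h_1,h_2$ with $r_1/r_2\to0$.
\end{cor}
By (a) and (b), the gap in Theorem 4 is caused by the choice of $h$ in (6). The gap in (c) comes from cancelling the two terms of $b_n$. That requires knowledge of $F$, as do the bias-annihilating bandwidths of Hazelton [8], so (c) is not a practical selection rule.

Lastly, Theorem 4 of [1] is false under its printed hypotheses alone.

\begin{proposition}
There are two examples with $\gamma=0$, satisfying the hypotheses of {\rm [1]} and using the bandwidths {\rm (6)}, such that

{\rm (a)} the kernel is uniform, Assumption 2 fails, and $r_1/r_2\to1$;

{\rm (b)} $F$ is exponential, $h_1$ is not admissible, and $r_1/r_2\to\infty$.
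\end{proposition}

\section*{Appendix A: The rate comparison}

\subsection*{Proof of Proposition 1}
Put $\varphi_n(u):=g(x+\ell u)/g(x)$, and fix $\varepsilon>0$ with $\varepsilon|\gamma|\le1/2$.

{\it The range $|tz|\le\varepsilon$.} Uniformly in $|u|\le\varepsilon$,
$$\frac{L(x+\ell u)}{\ell}\to1+\gamma u,\qquad \frac{S_0(x+\ell u)}{p}\to\exp\Big(-\int_0^u\frac{{\rm d}v}{1+\gamma v}\Big).$$
The first relation is an identity for (i) and (iii), and follows from $\ell/x\to0$ for (ii). The second follows by integrating $(\ln S_0)'=-1/L$. By Assumptions 1 and 2, the functions $\ell^jS^{(j)}(x+\ell u)/p$, $j=0,1,2,3$, therefore converge uniformly to continuous limits, whose values at $u=0$ are $1,-1,c_1,-c_2$.

Hence, for $g=S$ and $g=f$, both $\varphi_n$ and $\varphi_n''$ converge uniformly on $[-\varepsilon,\varepsilon]$ to continuous limits, and $\varphi_n''(0)\to d$. The same holds for $g=f_{(m)}$ when $mp\to\delta$, because $F^{m-1}(x+\ell u)$ then has a positive continuous uniform limit and, at every point near $x^*$,
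$$\frac{f_{(m)}''}{f_{(m)}}=\frac{f''}{f}+3(m-1)\frac{f'}{F}+(m-1)(m-2)\frac{f^2}{F^2}.$$

By Taylor's formula, $\varphi_n(tz)=1+\varphi_n'(0)tz+\frac12\varphi_n''(\zeta)t^2z^2$ with $|\zeta|\le|tz|$. The linear term integrates to zero against $k$ by symmetry, and $\int_{|tz|>\varepsilon}k=o(t^2)$ because $\nu<\infty$. Dominated convergence now gives (1) and (2) with the integrals on the left restricted to $|tz|\le\varepsilon$.

{\it The range $|tz|>\varepsilon$.} It remains to show that
\begin{equation*}
\int_{|tz|>\varepsilon}k(z)\varphi_n(tz)\dd z=o(t^2).\tag{7}
\end{equation*}
Under (a) the integral is eventually zero. Otherwise it suffices to treat $g=S$ and $g=f$, since $f_{(m)}(y)/f_{(m)}(x)\le F^{1-m}(x)f(y)/f(x)$ and $F^{1-m}(x)\to e^\delta$. From $S\le1$, $\int f(x+hz)\dd z=1/h$ and $hf(x)\sim tp$ we get, for any $T>0$,
$$\int_{|z|>T}k(z)\varphi_n(tz)\dd z\le\frac cp\Big\{\frac1t\sup_{|z|>T}k(z)+\int_{|z|>T}k(z)\dd z\Big\}.$$
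Under (b), take $T=\varepsilon/t$; the bound is $O(t^{2+s}/p)=o(t^2)$. Under (c), take $T=x/(2h)=\kappa\ln(1/p)/(2t)$; the bound is $O(t^{-1}p^{\eta\kappa/(2t)-1})=o(t^2)$. For $\varepsilon/t<|z|\le T$, the point $x+hz$ lies in $[x/2,3x/2]$, where $L\asymp\ell$. Thus $\varphi_n(tz)\le ce^{ct|z|}$ there, and this range contributes $O(e^{-\eta\varepsilon/(2t)})=o(t^2)$. \hfill$\Box$

\medskip
Conditions (a)--(c) serve only to verify (7). The first half of the proof shows that, when $\nu<\infty$ and $t\to0$, (7) is equivalent to (1). Theorems 1--4 therefore hold for any other kernel for which the bias expansions (1) are valid at the bandwidths used.

\subsection*{Proof of Theorem 1}
By symmetry of $k$, $1-\widehat F$ is the average of the variables $K((X_i-x)/h_2)$. For $j=1,2$, a change of variable and Fubini's theorem give
$$\E k^j\Big(\frac{x-X_1}{h_1}\Big)=h_1\int k^j(z)f(x+h_1z)\dd z,\qquad
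\E K^j\Big(\frac{X_1-x}{h_2}\Big)=\int jK^{j-1}(z)k(z)S(x+h_2z)\dd z.$$
Apply (1) for $j=1$ and (2) for $j=2$. Since $\int2Kk=1$ and $h_1f\sim pt_1\to0$, we obtain
$$\frac{\bar f}{f}=1+\frac{\nu c_2}{2}t_1^2+o(t_1^2),\qquad \bar F-F=-\frac{\nu c_1}{2}pt_2^2+o(pt_2^2),$$
\begin{equation*}
\frac{\Var\widehat f}{f^2}\sim\frac{R}{npt_1},\qquad \Var\widehat F\sim\frac pn.\tag{8}
\end{equation*}
Inserting the two means into $\ln(\bar f/f)+(m-1)\ln(\bar F/F)$ proves (3). Since $\widehat F$ and $\bar F$ lie in $[0,1]$,
\begin{equation*}
|\widehat f_{(m)}-\bar f_{(m)}|\le m|\widehat f-\bar f|+m^2\bar f\,|\widehat F-\bar F|.\tag{9}
\end{equation*}
If $mp\to\delta$, then $f_{(m)}\sim e^{-\delta}mf$. By (8) and (9), the left side of (4) is then
$$O\Big(\frac{\Var\widehat f}{f^2}+m^2\Var\widehat F\Big)=O\Big(\frac1{Nt_1}+\frac1N\Big)=O\Big(\frac1{Nt_1}\Big).$$
The bound on $r_1$ follows from (3) and (4). \hfill$\Box$

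\subsection*{Proof of Theorem 3}
The mean is (1) with $g=f_{(m)}$. Since $hf_{(m)}\sim\delta e^{-\delta}t\to0$, (2) gives
$$N\Var\check f_{(m)}=\frac1h\int k^2(z)f_{(m)}(x+hz)\dd z-(\E\check f_{(m)})^2\sim\frac{Rf_{(m)}}{h},$$
which proves (5). The standardized summands are independent and uniformly $O((Nt)^{-1/2})$, so Lindeberg's theorem gives the last assertion. \hfill$\Box$

\subsection*{Proof of Theorem 4}
Since $\gamma>-1$, we have $m\ell\to\infty$. By (6), $h_2$ and $h$ are $o(h_1)$ and hence admissible. Theorem 1 with $t_1\asymp N^{-1/5}$ and $t_2\asymp N^{-1/3}$ gives $r_1=O(N^{-4/5})$. The variance in (5) gives
$$r_2\ge\frac{\Var\check f_{(m)}}{f_{(m)}^2}\asymp\frac1{Nt}\asymp N^{-4/5}(m\ell)^{4/5}.$$
This proves the comparison. The order of $r_2$ is exact because the squared relative bias is $O(t^4)=o(N^{-4/5})$. \hfill$\Box$

\section*{Appendix B: Supplementary statements}

\subsection*{Proof of Theorem 2}
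We linearize, as is usual for kernel hazard estimators (see Watson and Leadbetter [9]). Put $U:=\widehat f/\bar f-1$ and $V:=(m-1)(\widehat F/\bar F-1)$. By (8), $\Var U+\Var V\sim\sigma_n^2$. The arithmetic--geometric mean inequality gives $\sigma_n^2\ge2(m/n)(R/t_1)^{1/2}$, so $m/n=o(\sigma_n^2)$. Since $k\ge0$ and $0\le K\le1$,
$$|\operatorname{Cov}(U,V)|\le m/(n\bar F)=o(\sigma_n^2).$$
Moreover, $U+V$ is a sum of $n$ independent centered terms, each bounded by $O((npt_1)^{-1}+m/n)=o(\sigma_n)$. By Lindeberg's theorem, $(U+V)/\sigma_n$ is asymptotically standard normal.

The binomial theorem gives $|(1+v/j)^j-1-v|\le v^2$ for $|v|\le1$ and all integers $j\ge1$. Therefore
$$\widehat f_{(m)}/\bar f_{(m)}=(1+U)\Big(1+\frac V{m-1}\Big)^{m-1}=1+U+V+O_P(\sigma_n^2),$$
which proves the first assertion. Under the additional condition, (3) gives $\bar f_{(m)}/f_{(m)}=1+b_n+o(\sigma_n)$ with $b_n=O(\sigma_n)$. Multiplying the two expansions proves the second. \hfill$\Box$

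\subsection*{Proof of Corollary 1}
(a) Theorem 2 applies with $\sigma_n^2\asymp N^{-4/5}$. Fatou's lemma, along subsequences on which $b_n/\sigma_n$ converges, gives $\liminf r_1/\sigma_n^2\ge1$.

(b) Insert $t\asymp N^{-1/5}$ into (5).

(c) Choose an admissible $h_1$ with $h_1/h\to\infty$. If $h\to0$, it can be chosen with $h_1\to0$. Since $\gamma>-1/2$, the number $\rho:=\{c_2/(c_1\delta)\}^{1/2}$ is positive. By (3), for large $n$ the quantity $\ln(\bar f_{(m)}/f_{(m)})$ is positive at $h_2=\rho h_1/2$ and negative at $h_2=2\rho h_1$. It is continuous in $h_2$, so it vanishes at an intermediate, hence admissible, value. For that value, (4) gives $r_1=O((Nt_1)^{-1})=o((Nt)^{-1})$, while $r_2\ge c(Nt)^{-1}$ by (5). \hfill$\Box$

\subsection*{Proof of Proposition 2}
In both examples $S_0(y)=e^{-y}$ and $x=\ln m$, so $\ell=M_n=1$. The density is smooth in the tail, $\nu<\infty$, all bandwidths tend to zero, and $m^2/n\to0$. Hence the bias and variance expressions of [1] tend to zero and its hypotheses hold.

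(a) Let $n=m^3$, so that $h_1\asymp m^{-2/5}$, $h_2\asymp m^{-2/3}$ and $h\asymp m^{-6/5}$. Let $k$ be uniform on $[-1,1]$, and for large $y$ let
$$S(y)=e^{-y}-\frac{e^{-3y}}{8\pi}\sin(2\pi e^{2y}),\qquad\text{so that}\qquad f(y)=e^{-y}\Big\{1+\frac12\cos(2\pi e^{2y})\Big\}+O(e^{-3y}).$$
Since $e^{2x}=m^2$ is an integer, $f_{(m)}(x)\to3/(2e)$. For each $a\in\{h_1,h_2,h\}$, we have $mS\to1$ uniformly on $[x-a,x+a]$, and
$$\frac m{2a}\int_{x-a}^{x+a}f(y)\dd y=\frac{\sinh a}{a}+O\Big(\frac1{m^2a}\Big)\to1.$$
Thus $m\bar f\to1$, $\bar f_{(m)}\to1/e$ and $\E\check f_{(m)}\to1/e$. Also $m^2\Var\widehat f=O((Nh_1)^{-1})$, $m^2\Var\widehat F\le m^2/n$ and $\Var\check f_{(m)}=O((Nh)^{-1})$ all tend to zero. With (9), both estimators converge to $1/e$ in mean square. Hence $r_1$ and $r_2$ both tend to $1/9$.

(b) Let $F$ be standard exponential, $k(z)=\frac32(1+|z|)^{-4}$ and $n=m^{5/2}$, with $m$ a perfect square. Then $h_1\asymp m^{-3/10}$, $h_2\asymp m^{-1/2}$ and $h\asymp m^{-11/10}$. The bandwidth $h$ satisfies Assumption 3(b) with $s=1$, so $r_2\to0$ by (5).

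With probability tending to one, at least half of the sample lies in $[0,1]$, and then
$$m\widehat f\ge\frac m{2h_1}k\Big(\frac x{h_1}\Big)\asymp\frac{m^{1/10}}{(\ln m)^4}\to\infty.$$
On the other hand, $\E(1-\widehat F)\le S(x-1)+K(-1/h_2)=O(1/m)$. So $m(1-\widehat F)=O_P(1)$, and $\widehat F^{m-1}$ is bounded away from zero in probability. Hence $\widehat f_{(m)}\to\infty$ in probability while $f_{(m)}\to1/e$, and $r_1\to\infty$. \hfill$\Box$

\end{document}
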